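# On the Limits of Feedback Sharing under Adversarial Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning on a known network of agents, where an adversary activates one agent per round and the loss is disclosed only to that agent and its neighbors. Published bounds place the minimax regret between $\sqrt{\alpha T}$ and $\sqrt{\bar\chi T}$, where $\alpha$ and $\bar\chi$ are the independence and clique covering numbers of the network. We show that $\bar\chi$ cannot be replaced by $\alpha$, nor even by the Lovász number $\vartheta$, which does suffice when losses are linear and predictions are unconstrained. Our main result is a geometric lower bound that holds for two experts and for every activation schedule. For any $\gamma>0$, it yields $n$-agent networks with $\alpha=O(\log^2 n)$ and $\vartheta\le n^{1/2+\gamma}$ whose regret is at least $n^{1/2-\gamma}\sqrt T$, almost that of agents who never communicate. It also yields explicit networks whose minimax regret is $\Theta(\sqrt{\bar\chi T})$ even though $\bar\chi=\Omega(\vartheta^2)$.

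## 1 Introduction

In applications such as sensor networks, local advertising and geographically distributed services, a single prediction task is served by many agents. Requests reach the agents one at a time, and the feedback on a request is only seen close to where it was served. Sharing this feedback should let the agents learn much faster than they would in isolation.

How much faster depends on the way requests arrive. Cesa-Bianchi, Cesari and Monteleoni (2020) showed that when agents are activated at random, independently of the losses, the optimal regret over $T$ rounds is of order $\sqrt{\alpha T}$, where $\alpha$ is the independence number of the network. For adversarial activations, they split the network into $\bar\chi$ cliques and ran a separate learner in each, obtaining regret $O(\sqrt{\bar\chi T})$. This strategy may discard nearly all edges, and $\bar\chi/\alpha$ can be almost as large as the number $n$ of agents. Their work leaves open whether agents who know the network can always do better.

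There is a natural candidate for an improvement. The Lovász number $\vartheta$ lies between $\alpha$ and $\bar\chi$, and a simple weighted sum of the neighbors' gradients has regret $\sqrt{\vartheta T}$ on every network, provided losses are linear and predictions may leave the decision set (Proposition 1 below). For a single learner neither proviso matters, since standard reductions remove both.

In this paper, we prove that neither $\sqrt{\alpha T}$ nor $\sqrt{\vartheta T}$ is attainable in general, already for two experts. The usual lower bound technique, which makes every loss look unbiased to the active agent, can never force more than $\sqrt{\vartheta T}$. We use instead a *one-sided* adversary. Whatever an agent has observed, the same expert is its best bet on the next round. Yet, with constant probability, the other expert wins by a wide margin over the network as a whole.

Our analysis shows that if the network has a suitable representation in dimension $d$, then cooperation reduces the regret of isolated agents by a factor $O(\sqrt d)$ at most. We apply this to two families of networks. On the first, which is explicit, the clique cover strategy is minimax optimal up to a constant, although $\bar\chi$ is at least of order $\vartheta^2$. On the second, the independence number is polylogarithmic, and yet cooperation is almost useless. We also show that allowing unconstrained predictions does not help against nonlinear losses. Hence each of the two standard reductions has a polynomial price on networks.

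### 1.1 Related Work

We only discuss the work nearest to ours. The model and the clique cover strategy are from Cesa-Bianchi, Cesari and Monteleoni (2020). They prove a linear lower bound under adversarial activations, but it concerns agents that ignore the network structure. Cesa-Bianchi, Cesari and Della Vecchia (2021) extend the stochastic model to feedback graphs, with lower bounds that activate an independent set. Van der Hoeven, Hadiji and van Erven (2022) allow adversarial activations, but their agents relay gradients across the network. For agents who know the network, we are aware of no published lower bound in our model beyond $\sqrt{\alpha T}$.

For a single learner, linear losses are the hardest convex ones (Zinkevich, 2003; Abernethy et al., 2008), and constraints can be imposed at no cost (Cutkosky and Orabona, 2018; Cutkosky, 2020). The linear rule in Proposition 1 uses an interaction matrix, as in Cavallanti, Cesa-Bianchi and Gentile (2010). Our representations relax the orthogonal representations of Lovász (1979), and are a well-conditioned version of the low-rank matrices of Haemers (1979). The first family of networks comes from known sets of equiangular lines (de Caen, 2000; Greaves et al., 2016).

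## 2 Notation and Preliminaries

Let $G=(V,E)$ be an undirected graph on $n$ agents, and let $N(v)$ be the set of neighbors of $v$, excluding $v$. We write $\alpha$ for the largest size of an independent set, and $\bar\chi$ for the least number of cliques that partition $V$. The Lovász number is
$$
\vartheta=\min\bigl\{\lambda_{\max}(M): M=M^\top,\ M_{uv}=1\text{ if } u=v \text{ or } uv\notin E\bigr\},\tag{1}
$$
and it satisfies $\alpha\le\vartheta\le\bar\chi$ (Lovász, 1979). Norms are Euclidean for vectors and spectral for matrices.

Before the game starts, the adversary fixes a *schedule* $v_1,\dots,v_T\in V$ and convex $1$-Lipschitz losses $\ell_1,\dots,\ell_T$ on $\mathbb R^p$. In round $t$, agent $v_t$ predicts a point $x_t$ of the unit ball. Then $(t,v_t,\ell_t)$ is revealed to $v_t$ and to all agents in $N(v_t)$. Nothing else is transmitted. The agents know $G$ and $T$, may share a random seed, and have unlimited computational power. Their regret is
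$$
\sum_{t=1}^T\ell_t(x_t)-\min_{\|x\|\le1}\sum_{t=1}^T\ell_t(x).
$$
We denote by $T_v$ the number of rounds in which $v$ is active. The original model also permits several active agents per round, so our lower bounds apply to it as well.

The *two-expert game* is the case $p=1$ and $\ell_t(x)=g_tx$, with $g_t\in[-1,1]$. The experts are the points $\pm1$, and the regret is
$$
\sum_{t=1}^T g_tx_t+|S|,\qquad S=\sum_{t=1}^Tg_t.\tag{2}
$$
We let $R_T(G)$ be the minimax expected regret of this game.

The following upper bounds serve as our benchmarks. Part (a) is the strategy of Cesa-Bianchi, Cesari and Monteleoni (2020).

**Proposition 1.** *The following hold for every network and every schedule.*

*(a) Regret $\sqrt{\bar\chi T}$ is attainable.*

*(b) If the losses are linear and the predictions may be arbitrary points of $\mathbb R^p$, then regret $\sqrt{\vartheta T}$ against the unit ball is attainable.*

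*(c) In the two-expert game, if the active agent may choose to withhold its loss from its neighbors, then regret $\sqrt{\vartheta T}$ is attainable.*

Suppose that each $g_t$ has mean zero given what $v_t$ has observed. Then every strategy, including the one in (b), has expected loss zero, so its expected regret is $\mathbb E|S|\le\sqrt{\vartheta T}$. Any stronger lower bound must therefore use losses that the agents can partly predict.

## 3 The One-Sided Adversary

Our adversary (Algorithm 1) takes as input an embedding of the network in which each agent is nearly orthogonal to the span of its neighbors.

**Definition 1.** A *$(d,\varepsilon)$-representation* of $G$ is a family of unit vectors $z_v\in\mathbb R^d$, $v\in V$, such that $\|\Pi_vz_v\|^2\le\varepsilon$ for all $v$. Here $\Pi_v$ is the orthogonal projection onto $\mathrm{span}\{z_u:u\in N(v)\}$.

---

**Algorithm 1: The one-sided adversary**

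**Input:** a $(d,\varepsilon)$-representation $\{z_v\}$ and a schedule $v_1,\dots,v_T$.

1. Draw $w\sim\mathcal N(0,I_d)$, and set $\mu=(2-\varepsilon)^{-1/2}$.
2. Independently for each $v$, draw $\xi_v\in\{-1,+1\}$ with mean $\exp(-\langle z_v,w\rangle^2/2)-\mu$.
3. Set $Y^v=0$ and $L_v=\lceil\sqrt{T_v}\rceil$ for all $v$.
4. For $t=1,\dots,T$, writing $v=v_t$:
   - If $|Y^v|=L_v$, set $g_t=0$.
   - Otherwise draw $g_t\in\{-1,+1\}$ with $\displaystyle\mathbb P(g_t=+1)=\frac12+\frac{\xi_v}{2(L_v+\xi_vY^v)}$.
   - Update $Y^v\leftarrow Y^v+g_t$.

---

The losses do not depend on the predictions, so this adversary is oblivious.

**Hidden signs.** Agent $v$ is most likely to receive a positive sign when $\langle z_v,w\rangle$ is near zero. Its neighbors reveal at most $\Pi_vw$, which leaves variance at least $1-\varepsilon$ in this inner product. The offset $\mu$ is chosen so that, with this much uncertainty, the conditional mean of $\xi_v$ is never positive. On the other hand, $\|w\|^2/d$ fluctuates by about $1/\sqrt d$, and a short $w$ raises the means of all signs together. If $\varepsilon=O(1/\sqrt d)$, this effect overcomes the offset with constant probability.

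**Loss generation.** Step 4 stretches the sign $\xi_v$ over the $T_v$ rounds of agent $v$. It runs a simple random walk conditioned to reach $\xi_vL_v$ before $-\xi_vL_v$, that is, a Doob $h$-transform. The walk moves a distance of order $\sqrt{T_v}$ in direction $\xi_v$ on average. The agent does learn about $\xi_v$ along the way. However, if it starts out expecting a nonpositive sign, it expects a nonpositive next step after every possible history.

## 4 Regret Analysis

Agents who ignore one another incur regret of order $\sum_v\sqrt{T_v}$. Our main result limits how much cooperation can improve on this. All proofs are in the appendix.

**Theorem 1.** *Let $G$ have a $(d,\varepsilon)$-representation with $d\ge64$ and $\varepsilon\le1/4$. Fix any schedule, and reveal it to all agents in advance. Then, against Algorithm 1, every strategy for the two-expert game has expected regret at least*
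$$
\frac1{40}\exp\Bigl(-\frac23\bigl(\varepsilon\sqrt d+2\bigr)^2\Bigr)\sum_{v\in V}\sqrt{\frac{T_v}{d}}.
$$
*In particular, for all $T\ge n$,*
$$
R_T(G)\ge\frac1{60}\exp\Bigl(-\frac23\bigl(\varepsilon\sqrt d+2\bigr)^2\Bigr)\sqrt{\frac{nT}{d}}.
$$

When $\varepsilon=0$, adjacent agents have orthogonal vectors, and it is known that $n/d\le\vartheta$ in this case (Lovász, 1979). The strength of the theorem is that it tolerates $\varepsilon$ of order $1/\sqrt d$ at the cost of a constant factor. We will see that this slack lets $n/d$ grow as large as $\vartheta^2$. We have not tried to optimize the constants.

The next lemma gives a convenient source of representations.

**Lemma 1.** *Let $c\in[0,1/4)$, and let $a_v\in\mathbb R^d$ be unit vectors with $\langle a_u,a_v\rangle=c$ for every edge $uv$. Then $G$ has a $(d+1,4c)$-representation.*

Our first network is built on a set of equiangular lines, by joining two unit vectors when their inner product is positive.

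**Lemma 2.** *Let $D\ge256$ be a power of $4$. There is an explicit network on $n=D^2/2$ agents with $\bar\chi\le D/2$ and $\vartheta\le\sqrt D+2$ that has a $\bigl(\tfrac{3D}2+1,\ \tfrac4{\sqrt D+1}\bigr)$-representation.*

In our second network the agents are random words, and two words are joined when they agree in a prescribed number of positions.

**Lemma 3.** *Fix an integer $r\ge1$. For every sufficiently large integer $q$, there is a network on $n=q^{2r}$ agents with*
$$
\alpha=O(\log^2n)\qquad\text{and}\qquad\vartheta=O(\sqrt{nq}\,\log q)
$$
*that has a $\bigl(q^2+1,\ \tfrac{16r}{q-1}\bigr)$-representation. The hidden constants depend only on $r$.*

Combining Theorem 1 with these lemmas and Proposition 1(a) gives the following two results.

**Corollary 1.** *On the networks of Lemma 2, for all $T\ge n$,*
$$
R_T(G)=\Theta\bigl(\sqrt{\bar\chi T}\bigr)=\Theta\bigl(n^{1/4}\sqrt T\bigr),\qquad\text{whereas}\qquad\sqrt{\vartheta T}=O\bigl(n^{1/8}\sqrt T\bigr).
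$$
*The hidden constants are absolute. The same minimax rate holds for convex $1$-Lipschitz losses in any dimension.*

**Corollary 2.** *For every $\gamma>0$, there are arbitrarily large networks with $\alpha=O(\log^2n)$ and $\vartheta\le n^{1/2+\gamma}$ such that*
$$
R_T(G)\ge n^{1/2-\gamma}\sqrt T\qquad\text{for all }T\ge n.
$$

Corollary 1 excludes even a partial improvement of the clique cover bound toward $\vartheta$. For no $\rho\in(0,1]$ does a bound of the form $\sqrt{\vartheta^{\rho}\,\bar\chi^{1-\rho}\,T}\cdot\mathrm{polylog}(nT)$ hold on all networks. Corollary 2 separates three settings on one and the same network:

| Activations | Predictions | Regret against two experts |
|---|---|---|
| stochastic | in $[-1,1]$ | $O(\sqrt T\log n)$ |
| adversarial | in $\mathbb R$ | at most $n^{1/4+\gamma/2}\sqrt T$ |
| adversarial | in $[-1,1]$ | at least $n^{1/2-\gamma}\sqrt T$ |

The first row follows from Cesa-Bianchi, Cesari and Monteleoni (2020). The exponent in the last row is essentially the largest possible, since $R_T(G)\le\sqrt{nT}$ on every network.

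**Remark 1.** By Proposition 1(c), the bound in the second row is also attainable with predictions in $[-1,1]$ if agents may stay silent. Silence is informative here, because it depends on losses that the receiver has not seen. Thus one extra bit per round changes the minimax regret by a polynomial factor.

**Unconstrained predictions.** Appendix B contains a companion result for nonlinear losses. On the networks of Lemma 2, linear regression with the absolute loss forces regret $\frac13\sqrt{\bar\chi T}$ even if the agents may predict anywhere in $\mathbb R^p$. Both hypotheses of Proposition 1(b) are therefore needed.

## 5 Conclusions and Further Research

We have shown that knowing the network does not let agents recover, under adversarial activations, the rate $\sqrt{\alpha T}$ available under stochastic ones. Nor can they reach the semidefinite relaxation $\sqrt{\vartheta T}$. The obstruction appears with two experts and a public round-robin schedule, and it comes from the requirement that predictions stay in the decision set.

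Our bounds match up to constants on the networks of Corollary 1, and up to $n^\gamma$ on those of Corollary 2. They do not determine $R_T(G)$ on every network. In particular, we do not know whether $R_T(G)$ is always at most $\mathrm{poly}(\vartheta,\log n)\sqrt T$. Corollary 1 shows that such a bound would have to be at least linear in $\vartheta$.

## A Proofs

We start with three lemmas on the ingredients of Algorithm 1.

Fix $m\ge1$ and let $L=\lceil\sqrt m\rceil$. Let $P_0$ be the law of a simple symmetric random walk $Y_0=0,Y_1,\dots,Y_m$ that is frozen upon reaching $\pm L$. For $\beta\in[-1,1]$, let $P_\beta$ be the law with density $1+\beta Y_m/L$ with respect to $P_0$.

**Lemma 4.**

*(i) Given $\xi_v$, the walk of agent $v$ in Algorithm 1 has law $P_{\xi_v}$, with $m=T_v$.*

*(ii) If $\xi$ is a random sign with mean $\beta$, then the mixture of the laws $P_\xi$ is $P_\beta$.*

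*(iii) If $-1<\beta\le0$, then $Y$ is a supermartingale under $P_\beta$.*

*(iv) $\mathbb E_\beta Y_m=\beta\,\kappa_m$, where $\kappa_m\ge\sqrt m/4$ does not depend on $\beta$.*

*Proof.* Since $Y$ is a martingale under $P_0$, the first $s$ steps have density $1+\beta Y_s/L$. Hence, from a position $y$ with $|y|<L$, the next step is $+1$ with probability
$$
\frac{L+\beta(y+1)}{2(L+\beta y)}=\frac12+\frac{\beta}{2(L+\beta y)}.
$$
This proves (i) and (iii). Claim (ii) holds because the density is affine in $\beta$.

For (iv), we have $\kappa_m=\mathbb E_0[Y_m^2]/L$. Let $\tau$ be the freezing time and $\pi=P_0(\tau\le m)$. Then $\mathbb E_0Y_m^2\ge L^2\pi\ge m\pi$. Since $Y_s^2-\min(\tau,s)$ is a martingale, we also have $\mathbb E_0Y_m^2=\mathbb E_0\min(\tau,m)\ge m(1-\pi)$. Thus $\mathbb E_0Y_m^2\ge m/2$, and $L\le2\sqrt m$ gives the claim. $\square$

The next lemma shows that the adversary is one-sided.

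**Lemma 5.** *If $\varepsilon<1$, then every strategy has expected regret at least $2\,\mathbb E\max(S,0)$ against Algorithm 1.*

*Proof.* Fix an agent $v$. Let $\mathcal F_v$ be generated by the agents' random seed, by $\Pi_vw$, and by the signs and the entire walks of all $u\in N(v)$. These signs and walks are functions of $\Pi_vw$ and of randomness independent of $w$. Therefore $(I-\Pi_v)w$ is independent of $\mathcal F_v$.

It follows that, given $\mathcal F_v$, the variable $\langle z_v,w\rangle$ is Gaussian with mean $b=\langle z_v,\Pi_vw\rangle$ and variance $\sigma^2=1-\|\Pi_vz_v\|^2\ge1-\varepsilon$. A Gaussian integral gives
$$
\beta:=\mathbb E[\xi_v\mid\mathcal F_v]=\frac1{\sqrt{1+\sigma^2}}\exp\Bigl(-\frac{b^2}{2(1+\sigma^2)}\Bigr)-\frac1{\sqrt{2-\varepsilon}}\in(-1,0].
$$
Given $\xi_v$, the walk of $v$ is independent of $\mathcal F_v$. By Lemma 4, its law given $\mathcal F_v$ is $P_\beta$, under which it is a supermartingale.

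Now let $v_t=v$, and let $\mathcal H_t$ be generated by $\mathcal F_v$ and the earlier steps of the walk of $v$. We have shown that $\mathbb E[g_t\mid\mathcal H_t]\le0$. The prediction $x_t$ is $\mathcal H_t$-measurable and at most $1$, so
$$
\mathbb E[g_tx_t]=\mathbb E\bigl[x_t\,\mathbb E[g_t\mid\mathcal H_t]\bigr]\ge\mathbb Eg_t.
$$
By (2), the expected regret is at least $\mathbb E[S+|S|]=2\,\mathbb E\max(S,0)$. $\square$

It remains to find an event on which all signs are biased upward.

**Lemma 6.** *Let $d\ge64$ and $\varepsilon\le1/4$. Put $\delta=\varepsilon+2/\sqrt d$ and $\mathcal E=\{\|w\|^2\le(1-\delta)d\}$. Then*
$$
\mathbb P(\mathcal E)\ge\frac14e^{-2\delta^2d/3}\qquad\text{and}\qquad\mathbb E[\xi_v\mid\mathcal E]\ge\frac1{5\sqrt d}\quad\text{for all }v.
$$

*Proof.* Write $s=1-\delta$, and note that $\delta\le1/2$. Let $\phi$ be the density of $\mathcal N(0,sI_d)$ with respect to $\mathcal N(0,I_d)$. Direct integration gives
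$$
\mathbb E\phi(w)^2=\bigl(s(2-s)\bigr)^{-d/2}=(1-\delta^2)^{-d/2}.
$$
The median of a chi-square variable is below its mean (Chen and Rubin, 1986), so $\mathbb E[\phi(w)\mathbf 1_{\mathcal E}]=\mathbb P(\chi^2_d\le d)\ge1/2$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal E)\ge\frac14(1-\delta^2)^{d/2}$. The first claim follows from $\ln(1-x)\ge-4x/3$ on $[0,1/4]$.

For the second claim, write $\langle z_v,w\rangle^2=WU$, where $W=\|w\|^2/d$ and $U=d\,\langle z_v,w/\|w\|\rangle^2$. These two variables are independent, and
$$
\mathbb EW=1,\qquad\mathrm{Var}\,W=\frac2d,\qquad\mathbb EU^2=\frac{3d}{d+2}\le3.
$$
The function $f(x)=\mathbb Ee^{-xU/2}$ is decreasing on $[0,\infty)$, and satisfies $f''\le3/4$ there. A Taylor expansion around $s$ gives
$$
(1+s)^{-1/2}=\mathbb Ef(sW)\le f(s)+\frac38\cdot\frac{2s^2}{d}\le f(s)+\frac3{4d}.
$$
On $\mathcal E$ we have $f(W)\ge f(s)$. Also, the derivative of $x\mapsto(2-x)^{-1/2}$ is at least $1/6$ on $[0,1]$. Hence
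$$
\mathbb E[\xi_v\mid\mathcal E]\ge\frac1{\sqrt{2-\delta}}-\frac1{\sqrt{2-\varepsilon}}-\frac3{4d}\ge\frac1{3\sqrt d}-\frac3{4d}\ge\frac1{5\sqrt d},
$$
where the last step uses $d\ge64$. $\square$

**Proof of Theorem 1.** The sum $S$ equals the sum of the final positions of the walks. Given the signs, the walks are independent of $w$. By Lemmas 5, 4(iv) and 6, in this order, the expected regret is at least
$$
2\,\mathbb E[S\,\mathbf 1_{\mathcal E}]=2\,\mathbb P(\mathcal E)\sum_{v:\,T_v\ge1}\kappa_{T_v}\,\mathbb E[\xi_v\mid\mathcal E]\ge\frac{e^{-2\delta^2d/3}}{40}\sum_{v}\sqrt{\frac{T_v}d}.
$$
Since $\delta\sqrt d=\varepsilon\sqrt d+2$, this is the first claim.

For the second, take the round-robin schedule. Then $T_v\ge\lfloor T/n\rfloor\ge T/(2n)$ for all $v$, and $40\sqrt2\le60$. The worst case over loss sequences is at least the average over those drawn by Algorithm 1. $\square$

**Proof of Lemma 1.** Define the unit vectors
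$$
z_v=\frac{(a_v,\sqrt c)}{\sqrt{1+c}},\qquad z_v'=\frac{(a_v,-\sqrt c)}{\sqrt{1+c}}.
$$
Then $z'_v$ is orthogonal to $z_u$ for every $u\in N(v)$. Consequently,
$$
1-\|\Pi_vz_v\|^2\ge\langle z_v',z_v\rangle^2=\Bigl(\frac{1-c}{1+c}\Bigr)^2\ge1-4c.\qquad\square
$$

**Proof of Lemma 2.** When $D$ is a power of $4$, Kerdock codes provide $D/2+1$ orthonormal bases of $\mathbb R^D$ such that vectors from different bases have inner product $\pm1/\sqrt D$ (Calderbank et al., 1997). Keep $D/2$ of these bases. The agents are the $D^2/2$ pairs $v=(i,b)$, where $b$ belongs to the $i$-th basis. With $e_i$ the $i$-th coordinate vector of $\mathbb R^{D/2}$, set
$$
a_v=\frac{(D^{1/4}b,\ e_i)}{\sqrt{\sqrt D+1}}\in\mathbb R^{3D/2},\qquad c=\frac1{\sqrt D+1}.
$$
These are unit vectors, and any two distinct ones have inner product $\pm c$. Join $u$ and $v$ when it is $+c$. Lemma 1 gives the representation.

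Two agents from the same basis have inner product $+c$. So each basis is a clique, and $\bar\chi\le D/2$.

Finally, let $\Gamma$ be the Gram matrix of the vectors $a_v$. The matrix $M=(1+1/c)I-\Gamma/c$ has ones on the diagonal and on all non-edges. Since $\Gamma\succeq0$, definition (1) gives $\vartheta\le1+1/c=\sqrt D+2$. $\square$

**Proof of Lemma 3.** Throughout, $r$ is fixed and $q\to\infty$. Let $\Omega=\{1,\dots,q\}^q$, equipped with the uniform probability measure. Let $\mathrm{ag}(y,y')$ be the number of positions in which the words $y$ and $y'$ agree. Put $j=4r$, and let $A(y,y')$ be the indicator that $\mathrm{ag}(y,y')=j$. Draw $y_1,\dots,y_n$ independently from $\Omega$, and join agents $u$ and $v$ when $A(y_u,y_v)=1$.

*Step 1: the representation.* Encode each letter by its coordinate vector in $\mathbb R^q$ minus $(1/q,\dots,1/q)$. Concatenate the encodings of the letters of $y_v$, and divide by $\sqrt{q-1}$. This gives unit vectors $a_v\in\mathbb R^{q^2}$ with
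$$
\langle a_u,a_v\rangle=\frac{\mathrm{ag}(y_u,y_v)-1}{q-1}.
$$
Lemma 1 applies with $c=(4r-1)/(q-1)$, for every outcome of the sample.

*Step 2: the spectrum of $A$.* We view kernels as operators on $L^2(\Omega)$. For complex $\zeta$, the kernel $\zeta^{\mathrm{ag}(y,y')}$ is a tensor product of $q$ one-letter kernels. Each factor has eigenvalue $1+(\zeta-1)/q$ on constants, and $(\zeta-1)/q$ on functions of mean zero. Extracting the coefficient of $\zeta^j$ gives
$$
A=\sum_{k=0}^q\lambda_kE_k,\qquad\lambda_k=[\zeta^j]\ \Bigl(\frac{\zeta-1}q\Bigr)^k\Bigl(1+\frac{\zeta-1}q\Bigr)^{q-k}.
$$
Here the $E_k$ are the kernels of mutually orthogonal projections, with $E_0\equiv1$ and $E_k(y,y)=\binom qk(q-1)^k\le q^{2k}$.

Cauchy's estimate on the unit circle gives $|\lambda_k|\le(2/q)^k$. For fixed $k\le2r$,
$$
q^k\lambda_k\ \longrightarrow\ [\zeta^j]\,(\zeta-1)^ke^{\zeta-1}=\frac1e\sum_{i=0}^k\frac{(-1)^i\binom ki}{(j-k+i)!}.
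$$
In absolute value, each term of this alternating sum is at most $k/(j-k+1)<1$ times the previous one, so the limit is positive. Thus, for large $q$, the eigenvalues $\lambda_0,\dots,\lambda_{2r}$ are positive and $\lambda_0=\Omega(1)$.

*Step 3: the Lovász number.* Write $A=\lambda_0+A'+A''$, where $A'=\sum_{k=1}^r\lambda_kE_k$. The kernel $A'$ is positive semidefinite with diagonal $O(q^r)$, so all its entries are $O(q^r)$. Recalling that $q^r=\sqrt n$, we get
$$
\max_{y,y'}|A''(y,y')|=O(\sqrt n),\qquad\|A''\|_{L^2\to L^2}=O(1/\sqrt n),\qquad\mathbb E_{y'}A''(y,y')^2\le1\ \text{ for all }y.\tag{3}
$$
The last bound holds because its left side is $\sum_{k>r}\lambda_k^2E_k(y,y)\le\mathbb E_{y'}A(y,y')^2$.

Let $B$ be the $n\times n$ matrix with entries $A''(y_u,y_v)$. The matrix with entries
$$
1-\frac{A(y_u,y_v)}{\lambda_0}=-\frac{A'(y_u,y_v)+B_{uv}}{\lambda_0}
$$
is feasible in (1). Since $A'$ is positive semidefinite, $\vartheta\le\|B\|/\lambda_0$.

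We bound $\|B\|$ by the usual decoupling argument for random submatrices (see Tropp, 2008). The diagonal of $B$ has norm $O(\sqrt n)$. Choose a uniformly random subset of the agents, and keep only the entries of $B$ with exactly one index in it. The off-diagonal part of $B$ is twice the average of the resulting matrix, whose norm equals that of its off-diagonal block. Hence
$$
\mathbb E\|B\|\le O(\sqrt n)+2\,\mathbb E\|Q\|,\qquad Q_{uv}=A''(y_u,y_v'),
$$
where $y_1',\dots,y_n'$ is an independent sample.

We use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) in the following form. If $X_1,X_2,\dots$ are finitely many independent positive semidefinite $m\times m$ matrices of norm at most $\Lambda$, then
$$
\mathbb E\Bigl\|\sum_iX_i\Bigr\|\le2\Bigl\|\sum_i\mathbb EX_i\Bigr\|+\Lambda\ln m.\tag{4}
$$
Let $h_u=A''(y_u,\cdot)\in L^2(\Omega)$, and define
$$
Z_1=\Bigl\|\sum_uh_u\otimes h_u\Bigr\|,\qquad Z_2=\max_{y\in\Omega}\sum_uh_u(y)^2.
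$$
Each operator $h_u\otimes h_u$ has norm at most $1$, and its mean is the square of the operator $A''$. Since $\ln|\Omega|=q\ln q$, (3) and (4) give $\mathbb EZ_1=O(q\ln q)$. Applying (4) to the diagonal matrices with entries $h_u(y)^2$ gives $\mathbb EZ_2=O(nq\ln q)$.

Given $y_1,\dots,y_n$, the columns of $Q$ are independent and have squared norm at most $Z_2$. Their second moment matrix is the Gram matrix of the $h_u$, which has norm $Z_1$. A third application of (4) yields
$$
\mathbb E\|Q\|^2\le2n\,\mathbb EZ_1+\mathbb EZ_2\ln n=O(nq\ln^2q).
$$
By Markov's inequality, $\vartheta=O(\sqrt{nq}\ln q)$ with probability at least $3/4$.

*Step 4: the independence number.* We follow the method of Kleitman and Winston (1982), applied to the graph that $A$ defines on $\Omega$. By Step 2, every eigenvalue of $A$ is at least $-\tau$, where $\tau=(2/q)^{2r+1}$. If $U\subseteq\Omega$ has measure $\nu\ge\nu_0:=2\tau/\lambda_0$, then
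$$
\langle\mathbf 1_U,A\mathbf 1_U\rangle\ge\lambda_0\nu^2-\tau\nu\ge\lambda_0\nu^2/2.
$$
So some word of $U$ is adjacent to at least a fraction $\lambda_0/2$ of $U$.

Given an independent set $I\subseteq\Omega$, start from $U=\Omega$ and $F=\emptyset$, and repeat the following while $U$ has measure at least $\nu_0$. Remove from $U$ the word with the most neighbors in $U$, breaking ties in a fixed order. If this word lies in $I$, add it to $F$ and remove its neighbors from $U$ as well.

At the end, $I$ is contained in $C(F):=F\cup U$. This set depends on $I$ only through $F$, because $F$ determines every branch of the procedure. Each insertion into $F$ multiplies the measure of $U$ by at most $1-\lambda_0/2$, so $|F|\le f$ for some integer $f=O(\ln q)$. For large $q$, the measure of $C(F)$ is at most $\nu_0+f/q^q\le1/n$.

The words of an independent set of agents form an independent set in $\Omega$. They therefore lie in $C(F)$, where $F$ consists of the words of at most $f$ agents. There are at most $(n+1)^f$ choices of these agents. For each choice, conditionally on their words, the probability that $k$ other agents fall in $C(F)$ is at most $\binom nkn^{-k}\le2^{1-k}$. Taking $k=\lceil f\log_2(n+1)\rceil+3$, we conclude that $\alpha\le f+k=O(\log^2n)$ with probability at least $3/4$.

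The conclusions of Steps 3 and 4 hold together with probability at least $1/2$, so the required network exists. $\square$

**Proof of Corollary 1.** The representation in Lemma 2 has $d\ge64$, $\varepsilon\le1/4$, $\varepsilon\sqrt d\le5$ and $n/d\ge D/4$. By Theorem 1 and Proposition 1(a), there is an absolute constant $c_0>0$ such that
$$
c_0\sqrt{DT}\le R_T(G)\le\sqrt{\bar\chi T}\le\sqrt{DT/2}.
$$
Now use $D=\sqrt{2n}$. The upper bound covers convex losses in any dimension, and the two-expert game embeds in the first coordinate. $\square$

**Proof of Corollary 2.** Apply Lemma 3 with $r>1/(2\gamma)$. For large $q$ the hypotheses of Theorem 1 hold, with $\varepsilon\sqrt d=O(r)$. Since $q=n^{1/(2r)}$, we obtain
$$
R_T(G)=\Omega\bigl(n^{1/2-1/(2r)}\sqrt T\bigr),\qquad\vartheta=O\bigl(n^{1/2+1/(4r)}\log n\bigr),
$$
with constants depending only on $r$. The claim follows for large $q$. $\square$

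**Proof of Proposition 1.** (a) Partition $V$ into $\bar\chi$ cliques. The members of each clique $C$ simulate one copy of projected gradient descent on the $T_C$ rounds of that clique, starting from the origin with step size $\eta=\sqrt{\bar\chi/T}$. Its regret is at most $1/(2\eta)+\eta T_C/2$ (Zinkevich, 2003). Summing over the cliques gives $\sqrt{\bar\chi T}$.

(b) Write $\ell_t(x)=\langle g_t,x\rangle$. Let $M$ attain (1), let $J$ be the all-ones matrix, and set $K=\vartheta I-M+J$. Then $K\succeq J$, the diagonal entries of $K$ equal $\vartheta$, and $K_{uv}=0$ for distinct non-adjacent $u,v$. Hence agent $v_t$ can compute
$$
\tilde x_t=-\eta\sum_{s<t}K_{v_tv_s}\,g_s,\qquad\eta=\frac1{\sqrt{\vartheta T}}.
$$
With $S=\sum_tg_t$, we have
$$
\sum_t\langle g_t,\tilde x_t\rangle=-\frac\eta2\sum_{s,t}K_{v_sv_t}\langle g_s,g_t\rangle+\frac{\eta\vartheta}2\sum_t\|g_t\|^2\le-\frac\eta2\|S\|^2+\frac{\eta\vartheta T}2.
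$$
Adding $\|S\|$ shows that the regret is at most $1/(2\eta)+\eta\vartheta T/2=\sqrt{\vartheta T}$.

(c) We use the one-dimensional case of the reduction of Cutkosky (2020). Run the rule of part (b) on surrogate gradients $\tilde g_t$, and predict the projection $x_t$ of $\tilde x_t$ onto $[-1,1]$. If $|\tilde x_t|>1$ and $g_t\tilde x_t<0$, the agent stays silent and $\tilde g_t=0$. Otherwise it shares $\tilde g_t=g_t$.

For every $x\in[-1,1]$ we have $g_t(x_t-x)\le\tilde g_t(\tilde x_t-x)$. Indeed, the left side is nonpositive in silent rounds, and $g_t(\tilde x_t-x_t)\ge0$ in all other rounds. Summing over $t$ and applying (b) completes the proof. $\square$

## B Extending the Lower Bound to Unconstrained Predictions

In this section the agents may predict any point of $\mathbb R^p$, while the comparator stays in the unit ball. Linear losses then admit regret $\sqrt{\vartheta T}$. Convex losses do not.

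**Theorem 2.** *Let $G$ have a $(d,\varepsilon)$-representation with $\varepsilon<1$. Let $T\ge n$, $m=\lfloor T/n\rfloor$ and $p=dm$. Under the round-robin schedule, there is a distribution over sequences of convex $1$-Lipschitz losses on $\mathbb R^p$ against which every strategy has expected regret at least*
$$
\sqrt{\frac{(1-\varepsilon)\,nT}{\pi d}}.
$$

*Proof.* Draw $w$ uniformly from the unit sphere of $\mathbb R^p$. Split every $x\in\mathbb R^p$ into blocks $x^{(1)},\dots,x^{(m)}\in\mathbb R^d$. When agent $v$ is active for the $i$-th time, with $i\le m$, use the loss
$$
\ell(x)=\bigl|\langle z_v,x^{(i)}\rangle-\langle z_v,w^{(i)}\rangle\bigr|.
$$
All remaining losses are zero. The comparator $w$ incurs no loss.

Fix such a round. Let $b\in\mathbb R^p$ be the unit vector supported on block $i$ in the direction $(I-\Pi_v)z_v$. The reflection $w\mapsto w-2\langle b,w\rangle b$ preserves the law of $w$. It also preserves every loss that $v$ has seen so far, since these depend only on earlier blocks and on $\Pi_vw^{(i)}$. For each value of the random seed, the prediction is therefore the same under $w$ and under its reflection.

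The two corresponding values of $\langle z_v,w^{(i)}\rangle$ differ by at least $2\sqrt{1-\varepsilon}\,|\langle b,w\rangle|$. By the triangle inequality, the expected loss in this round is at least $\sqrt{1-\varepsilon}\ \mathbb E|\langle b,w\rangle|$.

A standard Gaussian vector in $\mathbb R^p$ is $w$ times an independent length whose mean is at most $\sqrt p$. Hence $\mathbb E|\langle b,w\rangle|\ge\sqrt{2/(\pi p)}$. Summing over the $nm$ rounds and using $m\ge T/(2n)$ gives the claim. $\square$

On the networks of Lemma 2 we have $1-\varepsilon\ge3/4$ and $n/d\ge D/4\ge\bar\chi/2$. The bound is then at least $\sqrt{3\bar\chi T/(8\pi)}\ge\frac13\sqrt{\bar\chi T}$, so the clique cover strategy is within a factor $3$ of optimal even among strategies with unconstrained predictions.
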